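# Final Sizes in the Networked Competitive Multi-Virus SIR Model: No Explicit Formula for Almost All Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Kermack–McKendrick final size equation extends to $m\ge2$ competing SIR viruses on a network of $n$ populations. Our class of explicit functions contains everything built from arithmetic, arbitrary analytic functions of one variable, and implicit equations. First, on every strongly connected network with node-independent healing rates, the final sizes of two viruses with different reproduction numbers are not explicit functions of the initial state. Second, for almost all rates on a strongly connected graph with self-loops, no final size can be built even from analytic functions of $(m+1)n-2$ variables. Third, for almost all such rates, every explicit relation among the final sizes follows from the $n$ classical balance equations. Totals of aggregated symptom counts then complete these equations, locally and generically, for two viruses but not for more. The results concern continuous time. The nonexistence of formulas extends to discrete time for all but countably many sampling parameters.

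*Keywords:* Epidemic dynamics on networks, competing viruses, final size, differential transcendence

## 1. Introduction

One of the first questions asked about an outbreak is how many people it will eventually infect. For a single susceptible-infected-recovered (SIR) virus, this final size solves an elementary equation (Kermack and McKendrick, 1927). On a network there is one such equation per node (Magal et al., 2016; Mei et al., 2017). In this paper, we determine what remains of this description when viruses compete for the same hosts.

Competing SIR epidemics have been studied in a single population (Kendall and Saunders, 1983; Andreasen, 2018) and on random graphs (Karrer and Newman, 2011). Zhang et al. (2022) introduced a networked model with any number of viruses, observed through aggregated symptom counts, and Zhang et al. (2023) developed estimation and control for it. Its trajectories end at healthy states, but those papers do not identify which. The classical calculation gives only $n$ equations for the $mn$ final sizes. As far as we know, it has not been settled whether the missing equations exist, even for two viruses in one population. The closest impossibility result we know is the nonintegrability of the SEIR model (Yagasaki, 2022). That is a different property, since the SEIR model has an elementary final size equation.

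We prove that the missing equations do not exist, in three senses. Theorem 1 excludes explicit formulas whenever two viruses have different reproduction numbers on a strongly connected set of nodes with uniform healing rates. A single node suffices. Theorem 2 shows that, for almost all rates on a strongly connected graph with self-loops, each final size is as complicated as the dimension of the model permits. Theorem 3 finds all explicit relations among the final sizes, again for almost all rates.

The proofs show that the expansion of a final size has too many poles to satisfy an additional differential equation. Counting derivatives to exclude superpositions goes back to Hilbert and to Ostrowski (1920). Controlling denominators by linearizing a differential equation goes back to Hurwitz (1889), and the use of resonances to Poincaré (1892). The main work here is to prove that the resonant poles do not cancel.

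### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\rho(A)$ for the spectral radius of $A$. The multi-index symbols $\nu!$ and $\xi^\nu$ are standard, and $|\nu|$ is the sum of the entries of $\nu$. The relation $\omega<\nu$ means $\omega\le\nu$ entrywise and $\omega\ne\nu$. An integer vector is *primitive* if its entries have greatest common divisor one. The coefficient of $\xi^\nu$ in $f$ is $f_\nu$ or $[f]_\nu$. Analytic functions are real analytic on connected open sets.

## 2. Background

This section fixes the model, poses the problems, and defines what counts as a formula.

### 2.1 System Model

Let $s_i$ be the susceptible fraction at node $i$, and $x_i^k$ the fraction infected by virus $k$. With $S=\operatorname{diag}(s)$, infection rates $B^k=(\beta^k_{ij})$, and healing rates $\Gamma^k=\operatorname{diag}(\gamma_i^k)$, the dynamics are

$$\dot s=-S\sum_{k=1}^m B^kx^k,\qquad \dot x^k=(SB^k-\Gamma^k)x^k. \tag{1}$$

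**Assumption 1.** Throughout, $m\ge2$, $\beta_{ij}^k\ge0$, and $\gamma_i^k>0$.

The discrete-time model of Zhang et al. (2022) is the Euler scheme for (1) with step $h$. Parameters are *admissible* if Assumption 1 holds, $h\ge0$, and $h\sum_{k,j}\beta^k_{ij}\le1$ and $h\sum_k\gamma_i^k\le1$ for all $i$. We regard (1) as the case $h=0$, and mean this case unless stated otherwise.

The initial state $(s,x)$ has $D=(m+1)n$ coordinates. It ranges over the set $\Omega$ where all coordinates are positive and $s_i+\sum_kx_i^k<1$ for all $i$. The *final sizes* and the final susceptible fractions are

$$z^k(s,x)=\int_0^\infty\Gamma^kx^k(t)\,dt,\qquad \sigma=s+\sum_k(x^k-z^k). \tag{2}$$

For $h>0$, the integral is replaced by $h\sum_{t\ge0}$. Put $\Sigma=\operatorname{diag}(\sigma)$, and let $K^k=B^k(\Gamma^k)^{-1}$ be the next-generation matrix of virus $k$. With $g=\sum_kB^kx^k$, the vector field of (1) is

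$$X=X_0-\sum_js_jg_j\partial_{s_j},\qquad X_0=\sum_k\big((SB^k-\Gamma^k)x^k\big)\cdot\nabla_{x^k}. \tag{3}$$

**Lemma 1.** For admissible parameters, $z$ is analytic on the union of $\Omega$ and a ball about the origin. Its Taylor coefficients at the origin are rational functions of the rates and $h$, regular at all admissible values. For $h=0$, each $\Sigma K^k-I$ is invertible on $\Omega$, and

$$Xz^k=-\Gamma^kx^k, \tag{4}$$

$$\sigma_i=s_i\exp\Big(-\sum_k(K^kz^k)_i\Big),\qquad i\in[n]. \tag{5}$$

*Proof:* Let $h=0$ and start in $\Omega$. The states stay nonnegative, and $s_i+\sum_kx_i^k$ decreases at the rate $\sum_k\gamma_i^kx_i^k$. Hence the integrals converge and $s(t)$ decreases to $\sigma$. Integrating $\dot s_i/s_i$ gives (5).

By comparison, $x^k(t)\ge e^{t(\Sigma B^k-\Gamma^k)}x^k$. This matrix exponential is nonnegative and $x^k$ is positive, so the exponential is integrable. Thus $\Sigma B^k-\Gamma^k=(\Sigma K^k-I)\Gamma^k$ is Hurwitz.

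Consider a healthy state at which these matrices are Hurwitz, such as the origin. Near it, a quadratic Lyapunov function gives $\|x(t)\|\le Ce^{-\epsilon t}\|x\|$, while $s$ moves by $O(\|x\|)$. This also holds for complex initial states, so $z$ is analytic there. Every trajectory from $\Omega$ enters such a neighborhood, which proves analyticity on $\Omega$. For $h>0$, the same argument applies to powers of the nonnegative matrix $I+h(\Sigma B^k-\Gamma^k)$.

Shifting the initial time gives (4). For $h>0$, it holds with $Xf$ replaced by $(f\circ F-f)/h$, where $F$ is the one-step map. The operator sends $s^\omega x^\nu$ to a multiple of itself plus terms of higher degree. The multiplier is the polynomial $\big(\prod(1-h\gamma_i^k)^{\nu_i^k}-1\big)/h$, which is negative for $\nu\neq0$, including at $h=0$. Since $z$ vanishes at $x=0$, rationality follows by induction on the degree. ∎

We call (5), with $\sigma$ given by (2), the *balance equations*. The aggregated observation is $y_i=\sum_kc_i^kx_i^k$, where $c_i^k\in(0,1]$. Its total over the outbreak is

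$$\bar y_i=\int_0^\infty y_i\,dt=\sum_k\frac{c_i^k}{\gamma_i^k}z_i^k. \tag{6}$$

### 2.2 Problem Formulation

We address three problems.

(i) When is the outcome of (1) an explicit function of the initial state?

(ii) If it is not, can it be assembled from functions of fewer variables?

(iii) Are there explicit relations other than (5), and can the totals (6) replace the missing ones?

### 2.3 Preliminaries

**Definition 1.** For an analytic function $f$, let $T_f(N)$ be the largest number of functions that are algebraically independent over $\mathbb R$ among the coordinates and the partial derivatives of $f$ of orders $0,\dots,N$. We say that $f$ has *class $d$* if $T_f(N)=O(N^d)$, and that $f$ is *explicit* if it has class 1. Vector functions are treated componentwise.

By the identity theorem, $T_f$ does not change when the domain shrinks. A function that is not explicit is therefore not explicit on any open set.

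**Lemma 2.**

1. Rational functions, $\exp$, and $\log$ have class 0. Every analytic function of at most $d$ variables has class $d$.
2. Class $d$ is preserved by differentiation, composition, and solving systems of equations with invertible Jacobian.
3. If an analytic vector function $\Phi(u_0,\dots,u_d)$ satisfies $\partial_0\Phi=G(u,\Phi,\partial_1\Phi,\dots,\partial_d\Phi)$ with $G$ of class $d$, then $\Phi$ has class $d$.

*Proof:* Part 1 and the claim about differentiation are immediate. Substitution preserves polynomial relations, so it cannot increase transcendence degree. The chain rule then gives $T_{f\circ\phi}\le T_f+\sum_jT_{\phi_j}$. If $F(u,\phi(u))=0$ with invertible Jacobian, the derivatives of $\phi$ of orders $1,\dots,N$ are rational in those of $F$, evaluated at $(u,\phi(u))$. This proves part 2.

In part 3, use induction on the number of factors $\partial_0$. Each derivative of $\Phi$ of order at most $N$ is a polynomial in the $O(N^d)$ such derivatives not involving $\partial_0$ and in the derivatives of $G$ of order below $N$. ∎

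**Remark 1.** An explicit formula may thus use the Lambert, Gamma, or any other analytic function of one variable. It may also use one-parameter families of indefinite integrals, or of solutions of explicit differential equations.

**Definition 2.** Functions or formal series $f_1,\dots,f_r$ are *free* for commuting derivations $\theta_1,\dots,\theta_d$ if all the $\theta^\iota f_j$, with $\iota\in\mathbb Z_{\ge0}^d$, are algebraically independent over $\mathbb R$.

**Lemma 3.** Let $f_1(u),\dots,f_r(u)$ be free for $d$ commuting polynomial vector fields. If $f=\Psi(u,\phi_1(u),\dots,\phi_q(u))$ with $\Psi$ of class $d-1$ and $\phi$ analytic, then $q\ge r$. In particular, a free function does not have class $d-1$.

*Proof:* The $\theta^\iota f_j$ with $|\iota|\le N$ are polynomials in $u$, the corresponding $\theta^\iota\phi_l$, and the derivatives of $\Psi$ of order at most $N$. Hence $r\binom{N+d}{d}\le q\binom{N+d}{d}+O(N^{d-1})$. ∎

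**Lemma 4.** Let $\mathcal P$ be an affine space of values of the rates and $h$. Fix countably many polynomials in $s$, $x$, $z$, and the derivatives of $z$. Suppose that the resulting functions are algebraically independent at one admissible point of $\mathcal P$. Then they are so at all admissible points outside a countable union of proper algebraic subsets of $\mathcal P$. Lower bounds on the numbers $T_f(N)$, for $f=z_i^k$ or $\sigma_i$, extend in the same way.

*Proof:* Finitely many monomials in these functions are linearly independent exactly when some maximal minor of their Taylor coefficients is nonzero. By Lemma 1, that minor is rational on $\mathcal P$. There are countably many finite sets of monomials. For the last claim, apply this to a maximal independent set for each $N$. ∎

We also use two classical results.

**Lemma 5.**

1. (Atiyah and Macdonald, 1969, Proposition 5.23.) Let $\mathcal A_0\subset\mathcal A$ be integral domains, with $\mathcal A$ finitely generated over $\mathcal A_0$. There is a nonzero $a_0\in\mathcal A_0$ such that every homomorphism from $\mathcal A_0$ to an algebraically closed field that does not annihilate $a_0$ extends to $\mathcal A$.
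2. (A consequence of the prime ideal theorem; Landau, 1903.) A nonconstant integer polynomial has a root modulo at least $cP/\log P$ primes up to $P$, for some $c>0$ and all large $P$.

## 3. Resonance Analysis

In this section, we expand the final sizes in the initial infection levels. By (4), the coefficients are rational in $s$. For example, with one node and two viruses, the coefficient of $x^1x^2$ in $z^2$ is

$$\frac{\beta_1\beta_2\gamma_2\,s}{(\gamma_2-\beta_2s)^2\big((\beta_1+\beta_2)s-\gamma_1-\gamma_2\big)}.$$

The last factor vanishes where the two growth rates add up to zero. We first show that a differential equation restricts such poles.

Let $f_1,\dots,f_r\in\mathbb R(s)[[\xi]]$. Order exponents by degree and then lexicographically, and denote this order by $\preceq$. A hyperplane in $s$-space is a *new pole* of $f_{k,\nu}$ if it is a pole of that coefficient and of no other $f_{l,\omega}$ with $\omega\preceq\nu$. Consider the derivations $s_j\partial_{s_j}$, together with finitely many derivations $\xi^\nu\mapsto w_b(\nu)\xi^\nu$, where the $w_b$ are linear forms.

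**Lemma 6.** Suppose that $f_1,\dots,f_r$ are not free for these derivations. Then there are an index $k$ and a nonzero differential operator $L(s,\partial_s,w)$, with coefficients polynomial in $(s,w)$, such that for all but finitely many $\nu$,

$$L(s,\partial_s,w(\nu))f_{k,\nu}\quad\text{is regular along every new pole of }f_{k,\nu}.$$

If $s$ is scalar, the leading coefficient $Q(s,w)$ of $L$ vanishes at $(s_*,w(\nu))$ for each such pole $s_*$.

*Proof:* Take a nonzero relation $P(f)=0$ of least total degree in the variables $\theta^\iota f_l$. Let $A_{l,\iota}$ be the partial derivatives of $P$, evaluated at $f$. By minimality, they are not all zero. Let $\xi^\epsilon$ be the least monomial occurring in any of them.

For $\nu\succ\epsilon$, let $f^-$ consist of the terms of $f$ with exponents $\prec\nu$. Taylor's formula gives

$$P(f^-)=-\sum_{l,\iota}A_{l,\iota}\,\theta^\iota(f_l-f_l^-)+(\text{terms with exponents}\succeq2\nu).$$

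The coefficient of $\xi^{\nu+\epsilon}$ reads

$$\sum_lL_l(s,\partial_s,w(\nu))f_{l,\nu}=-[P(f^-)]_{\nu+\epsilon}.$$

Here the $L_l$ are fixed operators, formed from the $[A_{l,\iota}]_\epsilon$, and some $L_k$ is nonzero. Their coefficients and the right side involve only $f^-$. Thus all terms other than $L_kf_{k,\nu}$ are regular along a new pole of $f_{k,\nu}$. Clearing denominators in $L_k$ gives $L$. The last claim holds because each differentiation raises the order of a pole. ∎

We next show that many poles do occur. Suppose that $\Gamma^k=\gamma_kI$ for all $k$, and let $\mathcal A\subset\mathbb R$ be a ring containing all $\gamma_k^{\pm1}$.

**Definition 3.** A vector $\alpha\in\mathbb Z_{>0}^m$ is *good* for $\mathcal A$ if some homomorphism $\pi$ from $\mathcal A$ to a field satisfies

$$\pi(\alpha\cdot\gamma)=0,\qquad\pi(\alpha!)\ne0,\qquad\pi(\alpha'\cdot\gamma)\ne0\ \text{ for }0<\alpha'<\alpha.$$

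Good vectors are primitive. We extend $\pi$ to the ring $\mathcal A_\pi$ of fractions whose denominators lie outside $\ker\pi$.

Fix a node $i$, a virus $k$, and $s^0\in\mathbb R^n$. Choose finitely many real eigenvectors $v_a$, each attached to a virus $k(a)$, with $\operatorname{diag}(s^0)B^{k(a)}v_a=\rho_av_a$. Restricting $z_i^k$ to

$$s=\tau s^0,\qquad x^l=\sum_{k(a)=l}\xi_av_a \tag{7}$$

gives a series $f=\sum_\nu f_\nu(\tau)\xi^\nu$. Put

$$\alpha_l(\nu)=\sum_{k(a)=l}\nu_a,\qquad \ell_\nu=\tau\,\nu\cdot\rho-\alpha(\nu)\cdot\gamma,\qquad u_a=\frac{(B^{k(a)}v_a)_i}{\gamma_{k(a)}}.$$

**Lemma 7.** Let $\mathcal A$ also contain the $\rho_a$ and the entries of all $B^l$, $s^0$, and $v_a$. Suppose that $\alpha=\alpha(\nu)$ is good, with a homomorphism $\pi$ such that $\pi(\nu\cdot\rho)\neq0$. Then $\ell_\nu f_\nu/\tau$ is regular at $\tau_\nu=\alpha\cdot\gamma/\nu\cdot\rho$. Its value there lies in $\mathcal A_\pi$ and has the same image under $\pi$ as

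$$-s_i^0\,\gamma_k\alpha_k\,u^\nu/\nu!. \tag{8}$$

In particular, $f_\nu$ has a pole at $\tau_\nu$ if $s_i^0$ and the $u_a$ are units of $\mathcal A$.

*Proof:* Let $Z_{\alpha'}$ be the part of $z_i^k$ of degree $\alpha'_l$ in $x^l$ for each $l$. For $|\alpha'|\geq2$, Eq. (4) gives

$$X_0Z_{\alpha'}=\sum_js_jN_{\alpha',j},\qquad N_{\alpha',j}=\sum_l(B^lx^l)_j\,\partial_{s_j}Z_{\alpha'-e_l}.$$

For $|\alpha'|=1$, the right side is $-\gamma_kx_i^k$ or zero. On polynomials of multidegree $\alpha'$, the operator $X_0$ is a matrix over $\mathcal A[s]$ that equals $-(\alpha'\cdot\gamma)I$ at $s=0$.

By induction, the coefficients of $Z_{\alpha'}$ for $\alpha'<\alpha$ are fractions over $\mathcal A[s]$ with denominators $q$ such that $\pi(q(0))\ne0$. The same then holds for $N_{\alpha,j}$. On (7), $X_0$ multiplies $\xi^\nu$ by $\ell_\nu$, so

$$\ell_\nu f_\nu/\tau=\sum_js_j^0[N_{\alpha,j}]_\nu. \tag{9}$$

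Since $\pi(\tau_\nu)=0$, the right side is regular at $\tau_\nu$. Its values at $\tau_\nu$ and at $0$ lie in $\mathcal A_\pi$ and have the same image.

It remains to compute at $s=0$, where $z_i^k=x_i^k$. Let $\zeta_j=\partial_{s_j}z_i^k|_{s=0}$ and $E=\sum_l\gamma_l\,x^l\cdot\nabla_{x^l}$. Differentiating (4) gives

$$(E+g_j)\zeta_j=\delta_{ij}(B^kx^k)_i,\qquad\zeta_j(0)=0.$$

Hence $\zeta_j=0$ for $j\ne i$, and the value of (9) at $0$ is $-s_i^0(\alpha\cdot\gamma)[\zeta_i]_\nu$. On (7) we have $g_i=E(u\cdot\xi)$, so

$$E\big(e^{u\cdot\xi}\zeta_i\big)=\gamma_k\,e^{u\cdot\xi}\sum_{k(a)=k}u_a\xi_a.$$

The coefficient of $\xi^\nu$ is

$$(\alpha\cdot\gamma)[\zeta_i]_\nu+(\alpha\cdot\gamma)\sum_{\omega<\nu}[\zeta_i]_\omega\frac{u^{\nu-\omega}}{(\nu-\omega)!}=\gamma_k\alpha_k\frac{u^\nu}{\nu!}.$$

The sum lies in $\mathcal A_\pi$, so $\pi$ annihilates the second term. This proves (8). ∎

**Lemma 8.** If $m=2$ and $\mathcal A$ is finitely generated, then the number of good vectors with $|\alpha|\le N$ is not $O(N)$.

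*Proof:* Let $t=\gamma_2/\gamma_1$, and take $a_0$ from Lemma 5 with $\mathcal A_0=\mathbb Z[t]$. If $t$ is transcendental, the maps $t\mapsto-\alpha_1/\alpha_2\in\mathbb C$ show that all but finitely many positive primitive vectors are good.

Otherwise, let $F$ be the primitive minimal polynomial of $t$, of degree $e$. Then $\mathbb Z[t]\cong\mathbb Z[T]/(F)$, and $a_0$ divides a nonzero integer in this ring. So, for every large prime $p$ and every root $\bar t$ of $F$ modulo $p$, there is a homomorphism $\pi:\mathcal A\to\overline{\mathbb F}_p$ with $\pi(t)=\bar t$.

If $e=1$, write $t=b/a$ in lowest terms. Every positive solution of $a\alpha_1+b\alpha_2=p$ is good, because $0<a\alpha_1'+b\alpha_2'<p$ for $0<\alpha'<\alpha$. There are at least $p/(ab)-2$ solutions, all with $|\alpha|\le p$. Summing over primes $p\le N$ proves the claim.

If $e\ge2$, consider the lattice $\{\alpha\in\mathbb Z^2:\alpha_1+\bar t\alpha_2\equiv0 \bmod p\}$, of determinant $p$. At its nonzero points, the form $F^*(\alpha)=\alpha_2^eF(-\alpha_1/\alpha_2)$ is a nonzero multiple of $p$. The first minimum of the lattice is therefore at least $cp^{1/e}$. By Minkowski's second theorem, the second minimum is $O(p^{1-1/e})$, and so is the covering radius. Thus the lattice contains a nonzero nonnegative vector with $|\alpha|\le Cp^{1-1/e}$.

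Choose such a vector with least $|\alpha|$. For large $p$, we have $|\alpha|<p$ and $\bar t\ne0$. Both entries are then positive, and $\alpha$ is good by minimality. A vector with $|\alpha|\le N$ arises from $O(\log N)$ primes, since they all divide $F^*(\alpha)$. Lemma 5 now gives at least $c'N^{e/(e-1)}/\log^2N$ good vectors with $|\alpha|\le N$. ∎

## 4. Final Size Analysis

This section answers Problems (i) and (ii). We first give a condition that needs no genericity. For a set $J$ of nodes, let $B_J^k$ be the corresponding principal submatrix of $B^k$.

**Theorem 1.** Suppose that, for $k=1,2$, the matrix $B_J^k$ is nonzero and irreducible, and $\gamma_j^k=\gamma_k$ for all $j\in J$. If

$$\rho(B_J^1)/\gamma_1\ne\rho(B_J^2)/\gamma_2,$$

then neither $z_i^1$ nor $z_i^2$ is explicit, for any $i\in J$.

*Proof:* The linear subspace on which all other nodes and viruses have zero coordinates is invariant. Explicitness on an open subset of $\Omega$ passes to a ball about the origin, and then to this subspace. We may therefore assume $J=[n]$ and $m=2$.

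In (7), let $s^0$ be the all-ones vector, and let $v_1,v_2$ be positive Perron vectors. Then $\nu=\alpha$ and $u_1,u_2>0$. Put $\Delta=\gamma_1\rho_2-\gamma_2\rho_1\ne0$. Let $\mathcal A$ be generated by the quantities required in Lemma 7 and the inverses of $u_1$, $u_2$, and $\Delta$. For good $\alpha$, the identity

$$\gamma_1\,\alpha\cdot\rho-\rho_1\,\alpha\cdot\gamma=\alpha_2\Delta$$

shows that $\pi(\alpha\cdot\rho)\neq0$. Hence $f_\alpha$ has a pole at $\tau_\alpha$. These points are distinct, since good vectors are primitive and $\Delta\neq0$. By Lemma 8, the number of distinct poles of the coefficients of degree at most $N$ is not $O(N)$.

Suppose that $f$ is not free for $\tau\partial_\tau$ and $\xi_1\partial_{\xi_1}+\xi_2\partial_{\xi_2}$. Every pole is new for some exponent $\nu$. By Lemma 6, with finitely many exceptions, it is a root of $Q(\cdot,|\nu|)$ for a fixed nonzero polynomial $Q$. Each large degree then contributes a bounded number of poles, a contradiction. Thus $f$ is free, and Lemma 3 completes the proof. ∎

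For undirected networks, we obtain an exact criterion.

**Corollary 1.** Let the matrices $B^k$ be symmetric with a common zero pattern, and let $\Gamma^k=\gamma_kI$. Then $\sigma$ is explicit if and only if $K^1=\dots=K^m$.

*Proof:* If all $K^k$ equal $K$, then (5) becomes $\log s-\log\sigma=K(s+\sum_kx^k-\sigma)$. Its Jacobian in $\sigma$ is invertible by Lemma 1, so $\sigma$ has class 0.

Conversely, suppose that $K^1_{ij}\ne K^2_{ij}$, choosing $j=i$ if possible, and put $J=\{i,j\}$. Both entries are positive. If $j\neq i$, the diagonals agree, and the spectral radius of a symmetric nonnegative $2\times2$ matrix increases strictly with its off-diagonal entry. In both cases, Theorem 1 applies to the model restricted to $J$ and viruses 1 and 2. In that model,

$$\log(s_i/\sigma_i)-\big(K^1(s+x^1+x^2-\sigma)\big)_i=(K^2_{ij}-K^1_{ij})z_j^2.$$

Explicitness of $\sigma$ would therefore contradict Theorem 1. ∎

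We now determine the exact class for typical rates.

**Theorem 2.** Let $\mathcal G$ be a strongly connected graph with a self-loop at each node. For Lebesgue almost all healing rates and infection rates on the edges of $\mathcal G$, every final size $z_i^k$ has class $D-1$ and does not have class $D-2$. In particular, it cannot be obtained from analytic functions of at most $D-2$ variables by arithmetic and the operations of Lemma 2(2).

*Proof:* Class $D-1$ follows from (4) and Lemma 2(3). For the lower bound, fix $i$ and $k$. By Lemma 4, it suffices to treat one choice of nonnegative rates supported on $\mathcal G$.

*Step 1: Rates and coordinates.* Choose a spanning tree of $\mathcal G$ along which infection travels toward $i$. Give its edges the rate 1 for all viruses, and all other edges between distinct nodes the rate 0. Take $\beta^l_{jj}=b_j^l$ and $\gamma_j^l=\gamma_l$, where the positive numbers $b_j^l,\gamma_l$ are algebraically independent over $\mathbb Q$.

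The matrix $SB^l$ has the eigenvalue $b_j^ls_j$, with an eigenvector $v_{jl}(s)$ supported on the path from $j$ to $i$. Its entry at $j$ is 1, and each step to a node $j'$ multiplies the entry by $s_{j'}/(b_j^ls_j-b_{j'}^ls_{j'})$. These vectors do not change when $s$ is rescaled. Make the birational substitution $x^l=\sum_j\xi_{jl}v_{jl}(s)$, and write $f=z_i^k$. Then $X_0$ multiplies $\xi^\nu$ by

$$\ell_\nu=\eta(\nu)\cdot s-\alpha(\nu)\cdot\gamma,\qquad\eta_j(\nu)=\sum_l\nu_{jl}b_j^l,$$

and $X-X_0$ raises the degree in $\xi$ by one.

Let $H_\nu=\{\ell_\nu=0\}$. By (4), the poles of $f_\nu$ lie on $H_\nu$, on the $H_\omega$ with $|\omega|<|\nu|$, and on the hyperplanes $b_j^ls_j=b^l_{j'}s_{j'}$. By algebraic independence, $H_\omega=H_\nu$ only if $\omega$ and $\nu$ are proportional. For primitive $\nu$, a pole of $f_\nu$ along $H_\nu$ is therefore simple and new.

We claim that $f$ is free for the $D-1$ derivations consisting of all $s_j\partial_{s_j}$ and all but the first of the $\xi_a\partial_{\xi_a}$. By Lemma 3, this proves the theorem. Suppose otherwise. Lemma 6 gives an operator $L$ with nonzero principal symbol $Q(s,\eta,\hat\nu)$, where $\hat\nu$ omits the first entry of $\nu$. We shall show that $Q=0$.

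Every positive primitive $\alpha$ is good for $\mathcal A=\mathbb Q(b)[\gamma_1^{\pm1},\dots,\gamma_m^{\pm1}]$: take the map to the fraction field of $\mathcal A/(\alpha\cdot\gamma)$. If $n=1$, Lemmas 6 and 7 give $Q(\tau_\nu,1,\hat\nu)=0$ for all but finitely many positive primitive $\nu$. Each fixed positive $\hat\nu$ gives infinitely many values $\tau_\nu$, so $Q=0$. From now on, let $n\ge2$.

*Step 2: Pairs of resonances.* Consider positive integer vectors $\mu$ and $\mu'=\mu+\delta$ such that:

- $\alpha(\mu)=\alpha(\mu')=:\alpha$, and $\alpha$ is primitive;
- $\delta$ is primitive and has no zero entry;
- each of $\mu-\delta$ and $\mu+2\delta$ has an entry at most $-2$.

These pairs $(\mu,\delta)$ are Zariski dense in the space $\{\alpha(\delta)=0\}$. Indeed, the inequalities hold far out in an open cone. For example, take the entries of $\mu$ and $\mu'$ for one virus at two nodes close to the proportions $(1,3)$ and $(3,1)$. In that cone, each of the two primitivity conditions has density at least $6/\pi^2>1/2$. The pairs thus have positive density, whereas the zeros of a nonzero polynomial have density zero.

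Fix a pair, and put $M=|\mu|$, $\nu=\mu+\mu'$, and $\Lambda=H_\mu\cap H_{\mu'}$. The vector $\nu$ is primitive, because $\alpha(\nu)=2\alpha$ and $\nu\equiv\delta$ modulo 2.

If $\eta(\omega)=t'\eta(\delta)$ for a rational vector $\omega$, then $t'$ is a rational function of the $b_1^l$ and also of the $b_2^l$. Hence $t'\in\mathbb Q$ and $\omega=t'\delta$. In particular, $\eta(\mu)$ and $\eta(\delta)$ are independent, and $\Lambda$ has codimension two.

Now let $\omega$ be an integer vector with $\ell_\omega=0$ on $\Lambda$, so that $\ell_\omega=t\ell_\mu+t'\ell_\delta$. The constant terms give $t\in\mathbb Q(\gamma)$, and the linear terms give $t\in\mathbb Q(b)$. Thus $t\in\mathbb Q$, and the preceding paragraph gives $\omega=t\mu+t'\delta$. Primitivity makes $t$ and $t'$ integers. Consequently,

$$\ell_\omega|_\Lambda=0,\quad 1\le|\omega|<2M,\quad\min_a\omega_a\ge-1\quad\Longrightarrow\quad\omega\in\{\mu,\mu'\}. \tag{10}$$

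A homogeneous linear form that vanishes on $\Lambda$ is a multiple of $\eta(\delta)\cdot s$. Since $\delta$ has no zero entry, neither $s_j$ nor $b_j^ls_j-b_{j'}^ls_{j'}$ is such a form.

*Step 3: A double pole.* Let $\mathcal O$ be the ring of rational functions of $s$ whose denominators do not vanish identically on $\Lambda$. The field $X-X_0$ is a sum of fields $\xi^\omega Y$, where $|\omega|\ge1$, $\min_a\omega_a\ge-1$, and $Y$ is an $\mathcal O$-combination of the $\partial_{s_j}$ and $\xi_a\partial_{\xi_a}$. For fixed $\omega$, the bracket with $X_0$ acts on such fields triangularly, with diagonal entries $\ell_\omega$.

By (10), the usual Poincaré–Dulac elimination (Arnold, 1988) gives a formal substitution $s\mapsto s+O(\xi)$, $\xi\mapsto\xi+O(\xi^2)$ over $\mathcal O$, after which

$$X=X_0+\xi^\mu Y+\xi^{\mu'}Y'+(\text{terms with }|\omega|\ge2M).$$

In the new variables, (4) shows that all coefficients of $z$ of degree below $2M$ lie in $\mathcal O$, except possibly those of $\xi^\mu$ and $\xi^{\mu'}$. For these,

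$$R_j^l:=\ell_\mu[z_j^l]_\mu\in\mathcal O,\qquad \tilde R_j^l:=\ell_{\mu'}[z_j^l]_{\mu'}\in\mathcal O.$$

The substitution changes a coefficient only by an $\mathcal O$-combination of derivatives of coefficients of lower degree. It therefore preserves the values of $R$ and $\tilde R$ on $\Lambda$, and the polar part of $f_\nu$ along $H_\nu$.

The coefficient of $\xi^\nu$ in (4) gives

$$\ell_\nu f_\nu\in\frac{\tilde R_i^k\,Y\ell_{\mu'}}{\ell_{\mu'}^2}+\frac{R_i^k\,Y'\ell_\mu}{\ell_\mu^2}+\frac{\mathcal O}{\ell_\mu}+\frac{\mathcal O}{\ell_{\mu'}}.$$

On $H_\nu$ we have $\ell_{\mu'}=-\ell_\mu$. So the restriction of $\ell_\nu f_\nu$ to $H_\nu$ has a double pole along $\Lambda$, provided that

$$\Theta=\tilde R_i^k\,Y\ell_{\mu'}+R_i^k\,Y'\ell_\mu$$

does not vanish identically on $\Lambda$.

To compute $\Theta$, take the coefficient of $\xi^\mu$ in $X\sigma_j=0$ and use (5). On $\Lambda$, this gives

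$$Ys_j=-\ell_\mu[\sigma_j]_\mu=s_j\sum_l(K^lR^l)_j.$$

Node $i$ infects no other node. In the variables of Step 1, $z_j^l$ therefore involves none of $\xi_{i1},\dots,\xi_{im}$ when $j\ne i$. Since $\mu$ is positive, $R_j^l=0$ on $\Lambda$ for these $j$. Hence, on $\Lambda$,

$$Ys_j=0\quad(j\neq i),\qquad Ys_i=s_i\sum_l\frac{b_i^l}{\gamma_l}R_i^l,$$

and likewise for $Y'$.

Choose $s^0\in\mathbb Q(b)^n$ in general position in the hyperplane $\eta(\delta)\cdot s=0$, and evaluate at $\tau_\mu s^0\in\Lambda$. Lemma 7 applies to $\mu$ and $\mu'$ with the same $\pi$. It shows that $\Theta/s_i^3$ has the same image as

$$\gamma_k\alpha_k\Big(\sum_l\alpha_lb_i^l\Big)\,\eta_i(\nu)\,\frac{u^\nu}{\mu!\,\mu'!}.$$

This is a unit of $\mathcal A$, so $\Theta\ne0$ at that point.

*Step 4: The symbol vanishes.* Use affine coordinates $(p,q,s')$ with $p=\ell_\nu$ and $q=\ell_\mu$. By Step 3, the polar part of $f_\nu$ along $H_\nu$ is

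$$p^{-1}\big(\Theta(s')q^{-2}+O(q^{-1})\big).$$

Except for finitely many pairs, applying $L$ to it leaves no negative power of $p$. Let $L$ have order $e$. Terms of total degree $-3-e$ in $(p,q)$ come only from the derivatives $\partial_p^j\partial_q^{e-j}$, with their coefficients restricted to $\Lambda$. They produce the distinct monomials $p^{-1-j}q^{-2-e+j}$, so all these restricted coefficients vanish. Equivalently,

$$Q(s,\eta,\hat\nu)=0\quad\text{for }s\in\Lambda,\ \ \eta\in\operatorname{span}\{\eta(\nu),\eta(\delta)\}. \tag{11}$$

By Zariski density, (11) holds for all real $(\nu,\delta)$ such that $\alpha(\delta)=0$ and $\eta(\nu),\eta(\delta)$ are independent, with $\Lambda=\{\ell_\nu=\ell_\delta=0\}$.

The map $\delta\mapsto\eta(\delta)$ sends $\{\alpha(\delta)=0\}$ onto $\mathbb R^n$. Indeed, if $s$ is orthogonal to its image, then both $b_j^1s_j$ and $b_j^2s_j$ are independent of $j$, which forces $s=0$.

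Now take any $(s,\eta,\hat\nu)$ in general position. Choose the first entry of $\nu$ so that $\ell_\nu(s)=0$. Then $\eta(\nu)\cdot s\ne0$, so we can write $\eta=t\eta(\nu)+\eta(\delta)$ with $\alpha(\delta)=0$ and $\eta(\delta)\cdot s=0$. Eq. (11) gives $Q(s,\eta,\hat\nu)=0$. Thus $Q=0$, a contradiction. ∎

**Remark 2.** For these rates, Theorem 2 also excludes exact model reduction by explicit maps. Consider an explicit differential equation with fewer than $D$ states, counting as states any parameters that depend on $(s,x)$. Its analytic final sizes satisfy an equation like (4), and so have class $D-2$. No explicit substitution or combination turns them into $z_i^k$. For one virus, in contrast, (5) gives class 0 on every network.

## 5. Final Size Observation

We now turn to Problem (iii).

**Assumption 2.** At each node $i$, all $\beta_{ii}^k$ are positive, and the numbers $\beta_{ii}^k\gamma_i^l-\beta_{ii}^l\gamma_i^k$, $k<l$, are linearly independent over $\mathbb Q$.

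For two viruses, the second condition says only that the local reproduction numbers differ.

**Theorem 3.** Under Assumption 2, multiply all infection rates between distinct nodes by $\kappa\ge0$. For $\kappa=0$, and for all but countably many other $\kappa$, the following hold near every point of $\Omega$.

1. If an explicit function $G$ satisfies $G(s,x,z(s,x))\equiv0$, then $G$ vanishes at all nearby solutions $(s,x,z)$ of the balance equations.
2. If $z=\Psi(s,x,\phi_1,\dots,\phi_q)$, with $\Psi$ explicit and $\phi_1,\dots,\phi_q$ arbitrary analytic functions of the initial state, then $q\ge(m-1)n$.

Both statements also hold for almost all rates on any graph with a self-loop at each node.

*Proof:* We show that the $(m-1)n$ components of $z'=(z^2,\dots,z^m)$ are free for the two derivations $\sum_is_i\partial_{s_i}$ and $\sum_{i,k}x_i^k\partial_{x_i^k}$.

First let $n=1$. By (4), the poles of $[z^l]_\omega$ lie among the points $\tau_{\omega'}=\omega'\cdot\gamma/\omega'\cdot\beta$ with $0<\omega'\le\omega$. Equality $\tau_\omega=\tau_\nu$ means

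$$\sum_{k<l}(\omega_k\nu_l-\omega_l\nu_k)(\beta_k\gamma_l-\beta_l\gamma_k)=0.$$

By Assumption 2, it forces $\omega$ and $\nu$ to be proportional.

Suppose that $z'$ is not free, and take the virus $k\ge2$ and the polynomial $Q$ from Lemma 6. Let $\alpha$ be good for viruses 1 and $k$, as in the proof of Theorem 1, with its other entries set to zero. That proof shows that $[z^k]_\alpha$ has a pole at $\tau_\alpha$. The pole is new, because $\alpha$ is primitive and $[z^l]_\alpha=0$ for $l\notin\{1,k\}$. Hence $Q(\tau_\alpha,|\alpha|)=0$ with finitely many exceptions. This allows only $O(N)$ good vectors with $|\alpha|\le N$, contradicting Lemma 8.

For general $n$ and $\kappa=0$, the final sizes at different nodes depend on disjoint sets of variables. Products of linearly independent functions in disjoint variables are linearly independent, so $z'$ is free. Lemma 4 extends freeness to all but countably many $\kappa$, and to almost all rates on the graph. Part 2 now follows from Lemma 3.

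For part 1, the Jacobian of the balance equations in $z^1$ is $\Sigma K^1-I$. They therefore determine $z^1$ locally as a class 0 function of $(s,x,z')$. Substituting it into $G$ gives an explicit function $\tilde G(s,x,z')$ that vanishes on the graph of $z'$.

Suppose that $\tilde G\not\equiv0$. Then some derivative of $\tilde G$ in the variables $z'$ does not vanish identically on the graph. Choose one of least order, and write it as $\partial H/\partial z_j^l$, where $H$ vanishes on the graph. Near some point, the equation $H=0$ expresses $z_j^l$ explicitly through $s$, $x$, and the other components of $z'$. This contradicts Lemma 3. ∎

**Corollary 2.** If $m=2$ and $c_i^1/\gamma_i^1\ne c_i^2/\gamma_i^2$ for all $i$, then near almost every initial state, $z$ is an explicit function of $(s,x,\bar y)$. If $m\ge3$, this fails near every state for the rates covered by Theorem 3, whatever the coefficients $c_i^k$.

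*Proof:* Let $C^k=\operatorname{diag}(c_i^k)$. For $m=2$, the Jacobian of (5) and (6) in $z$ is

$$\begin{bmatrix}\Sigma K^1-I&\Sigma K^2-I\\ C^1(\Gamma^1)^{-1}&C^2(\Gamma^2)^{-1}\end{bmatrix}.$$

Its determinant is analytic in the initial state and nonzero at the origin. It is thus nonzero almost everywhere, and Lemma 2 applies. For $m\ge3$, use Theorem 3(2) with $q=n<(m-1)n$. ∎

Finally, we return to discrete time.

**Corollary 3.** Fix rates for which the corresponding continuous-time statement holds. For all but countably many admissible $h>0$, the discrete-time model satisfies the non-explicitness statements of Theorem 1 and Corollary 1, the exclusion of class $D-2$ in Theorem 2, and Theorem 3(2).

*Proof:* Each statement follows from lower bounds on $T_f(N)$ or from the freeness of $z'$. Apply Lemma 4 to the line on which only $h$ varies. ∎

## 6. Examples

Consider (1) with the five-country SARS-CoV-2 and influenza parameters of Zhang et al. (2022, Tables 1 and 2). The relevant ratios, rounded, are:

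| | UK | ESP | GER | TUR | RUS |
|---|---|---|---|---|---|
| $\beta_{ii}/\gamma_i$, SARS-CoV-2 | 0.53 | 0.52 | 1.47 | 0.44 | 0.45 |
| $\beta_{ii}/\gamma_i$, influenza | 0.21 | 0.50 | 0.40 | 0.60 | 0.46 |
| $c_i/\gamma_i$, SARS-CoV-2 | 2.67 | 1.74 | 2.35 | 1.60 | 2.00 |
| $c_i/\gamma_i$, influenza | 3.16 | 2.50 | 3.00 | 2.00 | 2.31 |

The first two rows differ at every node. By Theorem 1 with $J=\{i\}$, none of the ten final sizes is explicit. The last two rows also differ at every node. By Corollary 2, all ten become explicit near almost every state once the five symptom totals are supplied.

The exceptional values of $\kappa$ in Theorem 3 do occur. Take two nodes with the same healing rates, and let all four entries of each $B^k$ be equal. Then $s_1(t)/s_2(t)$ is constant, and

$$s_2(z_1^2-x_1^2)=s_1(z_2^2-x_2^2).$$

This relation does not follow from the balance equations, which leave $z^2$ locally unconstrained.

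## 7. Conclusion

This paper has shown that competition removes the explicit final size description of SIR epidemics under a checkable condition on reproduction numbers. For almost all rates on a strongly connected graph with self-loops, the final sizes have the largest possible class, and the balance equations are their only explicit relations. For such rates, aggregated totals can supply the missing information for two viruses only.

These results concern exact formulas on open sets of initial states. They do not exclude bounds, numerical approximations, or limits for vanishing initial infections. We have not classified the exceptional rates in Theorems 2 and 3, or the exceptional sampling parameters in Corollary 3.
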